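\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Definition,style=definition]{definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\braid}{\operatorname{braid}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Short Proof That Belief-State Query Policies\\ Have Piecewise Constant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A belief-state query (BSQ) policy controls an agent in a partially observable environment by comparing features of its belief with tunable thresholds. Bramblett and Srivastava showed that, over a finite horizon, the threshold space splits into finitely many pieces of constant expected cost, each determined by the trajectories that the policy can follow. We give a short, self-contained proof. The probability of a run is a fixed weight times an indicator that depends on the thresholds. If one choice of thresholds permits all the runs of another, those runs already have total probability one, so the two choices induce the same distribution. This observation replaces the combinatorial part of the original proof and applies to every bounded cost of a run. It also gives a short convergence proof for Partition Refinement Search that does not need uniform sampling.
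\end{abstract}

\section{Introduction}
\label{sec:intro}

A user can often say what an agent should do when some fact is likely, without being able to say how likely is likely enough. The parameterized BSQ policies of \citet{bs24} let the user write the rules and leave the thresholds to an optimizer. Their main theorem makes this optimization finite: the expected cost is constant on each of finitely many convex sets that partition the threshold space. More precisely, they group threshold vectors by their \emph{braid}, the set of trajectories they can produce. Each group has constant cost and is cut out exactly by the rule conditions along those trajectories.

Their Spaceship Repair example shows why a short proof should exist. A robot sets out to repair itself if the probability that it is broken exceeds $\vartheta_1$. Failing that, it turns to the ship if the probability that the ship is broken exceeds $\vartheta_2$. Suppose we are handed a complete record of one execution. Every belief in the record can be computed without knowing the thresholds, and so can the probability of every transition and sensor reading. The thresholds decide only whether the robot would have made the recorded choices. They can therefore switch a record on or off, but they cannot change its weight. Since the records that are switched on always weigh one in total, none can be switched on unless another is switched off.

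We turn this observation into a proof. The paper provides:
\begin{enumerate}
\item A proof of the main theorem of \citet{bs24}, including their Theorems 1--3, from one product formula (Sec.~\ref{sec:pwc} and Appendix~\ref{app:main}).
\item An explicit choice of the convex pieces, and an example showing that they must sometimes be smaller than the groups defined by braids (Sec.~\ref{sec:pwc}).
\item As an application, a proof that their search algorithm converges almost surely, however parameters are sampled within a region (Sec.~\ref{sec:prs} and Appendix~\ref{app:prs}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

Policies that query the belief state appear in work on first-order POMDPs \citep{scrp13}. The framework, structural theorem and algorithm studied here are due to \citet{bs24}, whose proof is the only one we know of. It first shows that no braid properly contains another, by choosing a longest common prefix of two trajectories and distinguishing how they diverge. Three more lemmas then establish that the parameter sets of different braids are disjoint, that these sets determine the braids, and that cost is constant on them. Our proof needs none of these four lemmas, and all four follow from it.

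The factorization of a history's probability into an agent term and an environment term is standard. It underlies importance sampling for POMDPs \citep{shelton01,ps02} and the sequence form of a game \citep{kmv94}, which \citet{ad10} adapt to decentralized POMDPs. We borrow this factorization. What we add is the observation that, together with normalization, it gives the whole description of the parameter space by braids.

Cutting a parameter space wherever some comparison changes its outcome is also standard, notably in data-driven algorithm design \citep{gr17,bnvw17,bss22}. We use this device to obtain convex pieces. By itself it produces a grid that may be much finer than the partition by braids, and it does not identify the parameter set of a braid. That identification is the part of the theorem on which the search algorithm relies.

\section{Formal Framework}
\label{sec:framework}

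This section recalls the setting of \citet{bs24} in lighter notation.

\subsection{Goal-Oriented POMDPs}

States are valuations of finitely many functions on a finite set of objects, and quantifiers in formulas range over those objects. A function is \emph{fully observable} if the agent's belief always determines its values.

\begin{definition}
A \emph{goal-oriented POMDP} (gPOMDP) has a finite or countable state set $\mathcal S$, finite sets $\mathcal A$ of actions and $\mathcal O$ of observations, transition probabilities $\mathcal T(s,a,s')$, observation probabilities $\Omega(s',a,o)$, a set $\mathcal G\subseteq\mathcal S$ of absorbing goal states, a finite horizon $H\ge1$, and an initial distribution $b_0$ on $\mathcal S$.
\end{definition}

A \emph{belief} is a distribution on $\mathcal S$. After action $a$ and observation $o$, Bayes' rule turns the belief $b$ into
\[
bp(b,a,o)(s')=\frac1Z\,\Omega(s',a,o)\sum_{s}\mathcal T(s,a,s')\,b(s).
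\]
The normalizer $Z$ is the probability of observing $o$, and the update is defined when $Z>0$.

\subsection{Belief-State Queries and Policies}

Let $\vartheta\in\R^n$ be the parameter vector, let $\Pr_b[\varphi]$ be the probability of a formula $\varphi$ under $b$, and let $\circ$ stand for any of $<,\le,=,\ne,\ge,>$.

\begin{definition}
\label{def:bsq}
A \emph{belief-state query} has one of two forms:
\begin{enumerate}[(i),nosep]
\item $\Pr_b[\varphi]\circ\vartheta_j$, where $\varphi$ contains no parameter;
\item $\Pr_b[\varphi]=1$, where $\varphi$ uses fully observable functions and a parameter occurs only in comparisons $u\circ\vartheta_j$ with parameter-free terms $u$.
\end{enumerate}
A \emph{compound BSQ} $\Psi(b;\vartheta)$ is a finite Boolean combination of queries.
\end{definition}

Boolean combinations include the conjunctions and disjunctions of the original definition, as well as the conditions that arise from an if--then--else list.

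\begin{definition}
A \emph{parameterized BSQ policy} $\pi$ is a finite set of rules $r=(\Psi_r\to a_r)$, with $\Psi_r$ a compound BSQ and $a_r\in\mathcal A$, such that exactly one condition $\Psi_r(b;\vartheta)$ holds for each $b$ and $\vartheta$.
\end{definition}

An execution with parameter $\vartheta$ starts by drawing $s_0\sim b_0$. At each step $t=1,\dots,H$, it takes the rule $r_t$ whose condition holds at $b_{t-1}$, draws $s_t\sim\mathcal T(s_{t-1},a_{r_t},\cdot)$ and $o_t\sim\Omega(s_t,a_{r_t},\cdot)$, and sets $b_t=bp(b_{t-1},a_{r_t},o_t)$. Almost surely every update is defined. The states, rules and observations form a \emph{run} $x$, whose distribution we denote by $P_\vartheta$.

Fix any bounded real function $\cost$ of the run. The \emph{expected cost} is
\[
E_\pi(\vartheta;H)=\sum_x P_\vartheta(x)\cost(x).
\]
Let $\tau$ be the first time the run is in $\mathcal G$, with $\tau=\infty$ if there is none. Taking $\cost=\sum_{t=1}^H t\,\mathbf 1[\tau=t]$ gives the formula for expected cost in \citet{bs24}. Taking $\cost=\min(\tau,H)$ gives their charge of one unit per step outside the goal. Our results hold for both. The parameter $\vartheta$ is a \emph{solution} if $P_\vartheta(\tau\le H-1)>0$.

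\section{Formal Analysis}
\label{sec:analysis}

Fix a gPOMDP and a parameterized BSQ policy. We first isolate how $P_\vartheta$ depends on $\vartheta$ and then state the main theorem. Appendix~\ref{app:main} gives both proofs in full.

\subsection{Leaves and Braids}

The strategy tree of \citet{bs24} branches alternately on rules and observations. We need only its leaves.

\begin{definition}
A \emph{leaf} is a sequence $\ell=(r_1,o_1,\dots,r_H,o_H)$ for which all the beliefs $b_t=bp(b_{t-1},a_{r_t},o_t)$ are defined. For a leaf $\ell$ and a set of leaves $L$, put
\[
I(\ell)=\{\vartheta\in\R^n:\Psi_{r_t}(b_{t-1};\vartheta)\text{ holds for }t=1,\dots,H\},
\qquad I(L)=\bigcap_{\ell\in L}I(\ell).
\]
\end{definition}

There are finitely many leaves, and the beliefs along a leaf do not depend on $\vartheta$. A run is a leaf together with a sequence of states $s_0,\dots,s_H$.

\begin{definition}
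The \emph{braid} of $\vartheta$, written $\braid(\vartheta)$, is the set of leaves that have positive probability under $P_\vartheta$. We write $\vartheta\equiv_H\vartheta'$ if $\braid(\vartheta)=\braid(\vartheta')$.
\end{definition}

The parameter affects an execution only through the choice of rules, and that choice is deterministic. This gives the product formula:

\begin{restatable}{lemma}{productlemma}
\label{lem:product}
There is a weight $w(x)\ge0$, independent of $\vartheta$, such that every run $x$ with leaf $\ell$ satisfies
\[
P_\vartheta(x)=w(x)\,\mathbf 1[\vartheta\in I(\ell)].
\]
\end{restatable}

\subsection{The Expected Cost Is Piecewise Constant}
\label{sec:pwc}

By Lemma~\ref{lem:product}, a parameter in $I(\braid(\vartheta))$ gives each possible run of $\vartheta$ the same probability as $\vartheta$ does. It then has no probability left for any other run. This is the key step in the main theorem. Below, a \emph{box} is a product of $n$ intervals, which may be unbounded or single points. Every box is convex.

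\begin{restatable}{thm}{maintheorem}
\label{thm:main}
For every gPOMDP and parameterized BSQ policy:
\begin{enumerate}[(a),nosep]
\item The relation $\equiv_H$ partitions $\R^n$ into finitely many classes, and the class with braid $L$ is exactly $I(L)$.
\item The distribution $P_\vartheta$ is constant on each class. Hence so are the expected cost and the property of being a solution.
\item Each class is a disjoint union of finitely many boxes.
\end{enumerate}
In particular, $\R^n$ is partitioned into finitely many convex sets, on each of which $E_\pi(\cdot\,;H)$ is constant.
\end{restatable}

Parts (a) and (c) contain Theorems 1 and 2 of \citet{bs24}, and part (b) contains their Theorem 3. The last sentence is the main result announced at the start of their Section 4. It follows that an optimal solution exists whenever a solution does, and that one evaluation per class suffices to find it.

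Their intermediate lemmas are now consequences. If $\braid(\vartheta)\subseteq\braid(\vartheta')$, then $\vartheta'\in I(\braid(\vartheta'))\subseteq I(\braid(\vartheta))$, so the braids are equal by (a). This is their Lemma 2. Their Lemmas 3 and 4 hold because distinct classes are nonempty and disjoint, and their Lemma 5 follows from (a) and (b).

\paragraph{Convexity of the classes}
If each rule condition defines a box at each belief, then by (a) every class is an intersection of boxes and hence a box. Spaceship Repair is of this kind. The informal discussion in \citet[Sec.~4.2]{bs24} suggests that classes are always convex, but disjunctions can prevent this. Take $n=H=1$ and $\Pr_{b_0}[\varphi]=1/3$, and use two rules whose conditions are
\[
\Pr\nolimits_b[\varphi]>\vartheta\ \vee\ \Pr\nolimits_b[\neg\varphi]<\vartheta
\]
and its negation. The classes are $[1/3,2/3]$ and its complement, which is disconnected. The ``intervals'' of their Theorem 2 must therefore be understood as unions of boxes, as in (c).

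\section{Partition Refinement Search}
\label{sec:prs}

Partition Refinement Search (PRS) \citep{bs24} maintains a partition of a nonempty parameter domain $D\subseteq\R^n$ into \emph{regions}. Each region has a list of sampled costs, and its \emph{estimate} is the mean of that list, or $\infty$ if the list is empty. Starting from the single region $D$ with an empty list, PRS repeats these steps:
\begin{enumerate}
\item Select a region $\rho$ and a parameter $\vartheta\in\rho$.
\item Draw a fresh run $x\sim P_\vartheta$, and let $\ell$ be its leaf.
\item Replace $\rho$ by $\rho\cap I(\ell)$ and, if it is nonempty, $\rho\setminus I(\ell)$. Both inherit the list of $\rho$. Append $\cost(x)$ to the list of $\rho\cap I(\ell)$.
\item Report a region of least estimate.
\end{enumerate}
The set $\rho\cap I(\ell)$ always contains $\vartheta$. We say that $\rho$ is \emph{split} if $\rho\setminus I(\ell)$ is nonempty too.

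Call the selection \emph{fair} if, almost surely, every region that is never split is selected infinitely often. The original convergence proof assigns each region a positive probability $\Pr(\rho)$ of being selected at any step. Such a lower bound implies fairness, since the chance of passing over $\rho$ for $k$ successive steps is at most $(1-\Pr(\rho))^k$.

A region that has seen every leaf of a braid $L$ without being split lies inside $I(L)$, which is a single class by Theorem~\ref{thm:main}. This leads to Theorem 4 of \citet{bs24}, in the following form:

\begin{restatable}{thm}{prstheorem}
\label{thm:prs}
Run PRS with fair selection and any method of choosing $\vartheta\in\rho$ from the past and from independent randomness. Almost surely, from some iteration on, the regions are exactly the nonempty intersections of $D$ with the classes of $\equiv_H$, and every point of the reported region minimizes $E_\pi(\cdot\,;H)$ over $D$. In particular, the probability of reporting an optimal region tends to one.
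\end{restatable}

Uniform sampling is not required, and classes of volume zero are covered. For $\cost=\min(\tau,H)$, a parameter is a solution exactly when its expected cost is below $H$. The reported region then eventually consists of optimal solutions, provided $D$ contains a solution.

\section{Conclusion}

The structure of finite-horizon BSQ policies rests on two facts: thresholds switch runs on and off without reweighting them, and probabilities sum to one. These facts identify the parameter set of each braid and show that the entire run distribution is constant on it. The threshold form of the queries is needed only to divide these sets into boxes.

\paragraph{Limitations and future work}
Finiteness of the partition uses a finite horizon and a finite observation set. Theorem~\ref{thm:prs} gives no rate of convergence, and fairness must be checked separately for selection methods whose exploration rate decays. Finite-sample guarantees for PRS would be a natural next step.

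\appendix

\section{Appendix Organization}

Appendix~\ref{app:main} proves the product formula and the main theorem directly from the definitions. Appendix~\ref{app:prs} deduces the convergence of PRS, using in addition the strong law of large numbers.

\section{Proofs From Formal Analysis [Section~\ref{sec:analysis}]}
\label{app:main}

We begin by writing out the probability of a run.

\productlemma*
\begin{proof}
Multiplying the probabilities of the steps of an execution gives
\[
P_\vartheta(x)=
\underbrace{b_0(s_0)\prod_{t=1}^H\mathcal T(s_{t-1},a_{r_t},s_t)\,\Omega(s_t,a_{r_t},o_t)}_{w(x)}
\ \cdot\
\underbrace{\prod_{t=1}^H\mathbf 1[\Psi_{r_t}(b_{t-1};\vartheta)]}_{\mathbf 1[\vartheta\in I(\ell)]}.\qedhere
\]
\end{proof}

All three parts of the main theorem can be read from this formula.

\maintheorem*
\begin{proof}
\emph{(a) and (b).} The classes are the nonempty fibers of the map $\braid$, which takes finitely many values because there are finitely many leaves. Fix $\vartheta$ and let $L=\braid(\vartheta)$.

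Let $\vartheta'\in I(L)$. Every run $x$ with $P_\vartheta(x)>0$ has its leaf in $L$, so Lemma~\ref{lem:product} gives $P_{\vartheta'}(x)=w(x)=P_\vartheta(x)$. These probabilities already sum to one. Hence $P_{\vartheta'}=P_\vartheta$, and in particular $\braid(\vartheta')=L$. Conversely, if $\braid(\vartheta')=L$, then every leaf of $L$ has positive probability under $P_{\vartheta'}$, so $\vartheta'\in I(L)$ by Lemma~\ref{lem:product}.

\emph{(c).} At a fixed belief, the probabilities in queries of form (i) and the observable terms in queries of form (ii) are fixed numbers. After expanding quantifiers over the finitely many objects, membership in all the sets $I(\ell)$ is thus decided by finitely many comparisons $c\circ\vartheta_j$ with constants $c$. Cut the $j$th axis into the constants compared with $\vartheta_j$, taken as single points, and the open intervals that remain. Products of these pieces partition $\R^n$ into finitely many boxes. On each box every comparison has a fixed truth value, so $P_\vartheta$ is constant there by Lemma~\ref{lem:product}. Each box therefore lies in one class.
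\end{proof}

\paragraph{On the definition of a braid}
\citet{bs24} describe a braid both as the set of reachable leaves and as $\{\ell:\vartheta\in I(\ell)\}$. The theorem covers both descriptions, because they agree. Indeed, summing $w(x)$ over $s_0,\dots,s_H$ in that order, with the leaf fixed, gives the product of the $H$ normalizers along the leaf. This product is positive, so by Lemma~\ref{lem:product} the leaf $\ell$ has positive probability exactly when $\vartheta\in I(\ell)$.

\section{Proof for Partition Refinement Search [Section~\ref{sec:prs}]}
\label{app:prs}

To handle adaptive sampling, we draw all runs in advance. This is a familiar device in the analysis of bandit algorithms \citep{ls20}.

\prstheorem*
\begin{proof}
By Theorem~\ref{thm:main}(b), each class $C$ has one run distribution $P_C$ and one expected cost $E_C$. Independently for each class, draw an infinite i.i.d.\ sequence of runs from $P_C$. Whenever PRS chooses a parameter in $C$, give it the next unused run of that sequence. This does not change the distribution of the algorithm's behavior. By the strong law of large numbers, almost surely the sequence of every class $C$ contains each leaf of its braid infinitely often and has average cost tending to $E_C$. Fix an outcome on which this holds and on which every region that is never split is selected infinitely often.

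A sampled run $x$ has $w(x)>0$, so its leaf satisfies $I(\ell)=\{\vartheta:P_\vartheta(x)>0\}$ by Lemma~\ref{lem:product}. This set is a union of classes. Every region is therefore a union of some of the finitely many sets $C\cap D$, and so only finitely many splits occur.

Let $\rho$ be a region after splitting has stopped. It is selected infinitely often, so infinitely many of its chosen parameters lie in one class $C$, with braid $L$ say. Since $C\cap D\subseteq\rho$, no other region can draw from the sequence of $C$. Thus $\rho$ receives an entire tail of that sequence, which includes every leaf $\ell\in L$. None of these leaves splits $\rho$, so $\rho\subseteq I(L)=C$ by Theorem~\ref{thm:main}(a). Hence $\rho=C\cap D$. As the regions cover $D$, every nonempty set $C\cap D$ is a region.

The list of the region $C\cap D$ consists of finitely many early entries followed by the costs in a tail of the sequence of $C$. Its estimate therefore tends to $E_C$. There are finitely many regions, so eventually every nonoptimal region has a larger estimate than an optimal one, and from then on the reported region is optimal. Since this happens almost surely, the probability that the report at iteration $k$ is optimal tends to one.
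\end{proof}

\end{document}
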